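\documentclass[runningheads]{llncs}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[utf8]{inputenc}
\newcommand{\E}{\mathbb{E}}
\begin{document}
\title{The Critical Load for the Splitting Strategy\\ of Server Resources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A supplier may split a service rate $\mu$ among queues with static tolls.
Customers arrive in a Poisson stream with exponential job sizes that they do not
know in advance. They see the waiting time at every queue, and join the best one
or balk. For identical customers with arrival rate $\lambda$, we find exactly the
loads at which splitting can earn more than the best single server. If
$\lambda\ge\mu$ it never does, for any number of servers, rates and tolls. If
$\lambda<\mu$ it does for every large reward $R$, and it cuts the lost revenue
from order $\ln R$ to a constant. With equal tolls, splitting never gains when
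$\lambda\ge\mu/2$. It gains for large $R$ when $\lambda<\mu/e$, and there we find
an asymptotically optimal equal-toll split. Both impossibility results extend to
several classes, if the tolls or the waiting costs are equal and each class accepts
all of the idle servers or none.
\end{abstract}

\section{Introduction}
Consider a supplier who owns a fixed amount of computing power. It can run one
fast server, or several slower servers with their own queues and tolls. The single
server never wastes capacity while a job is waiting. On the other hand, one long
job can make it unattractive to everybody who comes next, while a second server
would still have had something to sell. We ask which strategy earns more when the
customers decide for themselves where to go.

We start from the model of Naor (1969)~\cite{naor}. There are finitely many
classes of customers. Class $i$ arrives in a Poisson stream of rate $\lambda_i$,
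receives a reward $R_i$ from service, and pays $c_i>0$ per unit of time in the
system. Job sizes are independent and exponential with mean $1$. Customers are risk
neutral, do not know their own sizes on arrival, and may balk with utility $0$.

A splitting strategy consists of $m$ first-come-first-served servers with rates
$\mu_j>0$ and tolls $\theta_j\ge0$, where $\sum_j\mu_j\le\mu$. An arriving
customer sees the waiting time $w_j$ of every queue, as in the full-information
model of Guo and Zipkin (2007)~\cite{guo}. The utility of joining server $j$ is
\[
R_i-\theta_j-c_i\,(w_j+1/\mu_j).
\]
The customer joins the best server if this utility is nonnegative. Ties are broken
by a fixed order of the servers. The supplier maximizes the long-run revenue rate.

Shen (2020)~\cite{shen} posed this problem. He showed that splitting with equal
tolls never gains when all jobs have the same size and customers see the waiting
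times. He conjectured the same for variable sizes, and asked for the boundary
beyond which splitting gains and for the best way to split. The gains he reported
all needed several classes.

For identical customers in the model above, we prove that the boundary is the load
$\lambda/\mu=1$ (Theorem~\ref{thm1}). The equal-toll conjecture is true at loads
of at least $1/2$ (Theorem~\ref{thm2}) and false at every load below $1/e$. We
also find the best equal-toll split to first order as the reward grows
(Theorem~\ref{thm3}). For a small example, take $\mu=c=1$, $\lambda=0.1$ and
$R=31$. The best single server earns about $2.79$, whereas two servers of rate
$1/2$ with toll $29$ earn about $2.85$.

The advantage of a single server when nobody balks goes back to Stidham
(1970)~\cite{stidham}. Bodas et al.\ (2011)~\cite{bodas} and Chau et
al.~\cite{chau} price parallel services whose current state the customers cannot
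see. Sunar et al.\ (2021)~\cite{sunar} compare the welfare of pooled and dedicated
observable queues with the same servers. Closer to us, Hassin et al.\
(2015)~\cite{hsy} choose a price and the service rates in a system without waiting
room. Hassin and Ravner (2019)~\cite{hr} divide capacity among ordered servers
without queues to minimize delay, and we borrow geometric rates from them.

Our analysis uses level crossing~\cite{brill}. The law of the waiting time is
known for identical servers with impatient customers~\cite{baccelli}, and for a
primary server that is helped by a second one beyond a waiting
threshold~\cite{bekker}. We need any number of servers with different rates and
thresholds. Like Shen, we merge them one at a time. The main work is to show that
their interaction enters each step through a single number, and that a martingale
bounds this number well enough.

\section{Splitting strategy for M/M/1 queue(s) under high load}
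This section shows that one server is optimal when the demand is large enough.
Servers that no customer would join even when they are idle play no role, and we
delete them. The first two definitions follow~\cite{shen}.

\begin{definition}[equal-toll]
A splitting strategy is equal-toll if $\theta_1=\dots=\theta_m$.
\end{definition}
\begin{definition}[OPTn strategy]
OPTn runs a single server of rate $\mu$ at the toll that maximizes its revenue rate.
\end{definition}
\begin{definition}[non-screening]
A splitting strategy is non-screening if
\begin{itemize}
\item[(i)] it is equal-toll, or all classes have the same waiting cost; and
\item[(ii)] each class has nonnegative utility either at every idle server or at none.
\end{itemize}
Its demand $\lambda$ is the total arrival rate of the classes of the first kind.
\end{definition}

With a single class, every strategy is non-screening. With arbitrary classes,
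every equal-toll strategy whose servers have equal rates is non-screening.

\begin{theorem}\label{thm1}
Suppose there is a single class, with arrival rate $\lambda$, reward $R$ and
waiting cost $c$. If $\lambda\ge\mu$, no splitting strategy earns more than OPTn.
If $0<\lambda<\mu$, then for all sufficiently large $R$ some splitting strategy
earns strictly more than OPTn.
\end{theorem}

\begin{theorem}\label{thm2}
For any number of classes, a non-screening strategy with demand $\lambda$ earns
no more than OPTn in each of the following cases:
\begin{itemize}
\item[(a)] $\lambda\ge\mu$;
\item[(b)] the strategy is equal-toll and $\lambda\ge\mu/2$.
\end{itemize}
\end{theorem}

We prove Theorem~\ref{thm2} here and complete Theorem~\ref{thm1} in
Section~\ref{sec:low}.

Fix a non-screening strategy with $\lambda>0$. Call $s_j=\theta_j+1/\mu_j$ the
\emph{floor} of server $j$, and $x_j=s_j+w_j$ its \emph{quote}. If the waiting
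costs are equal, choose the unit of money so that they are $1$, and put $v_i=R_i$.
Otherwise there is a common toll $\theta$, and we put
$v_i=\theta+(R_i-\theta)/c_i$. In both cases a customer of class $i$ takes the
smallest quote, provided it is at most $v_i$.

Number the servers so that $s_1\le\dots\le s_m$, with equal floors in tie-breaking
order. Other ties have probability zero at arrival times. Let
\[
u_k=\mu_1+\dots+\mu_k,\qquad s_{m+1}=\infty,\qquad
\Lambda(y)=\sum_{i:\,v_i\ge y}\lambda_i .
\]
Then $\Lambda=\lambda$ on $[s_1,s_m]$. Since the accepted quotes are bounded, the
system returns to the empty state in finite mean time, and long-run averages exist.

A \emph{level} is a pair $(k,y)$ with $y$ finite and $s_k\le y\le s_{k+1}$. It is
\emph{open} while $\min_{j\le k}x_j\le y$, and \emph{closed} otherwise. While it
is open, customers join only the servers $1,\dots,k$. Let $P$ be the fraction of
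time it is open, let $\bar\tau$ be the mean length of an open period, and put
$N=1+u_k\bar\tau$.

\begin{lemma}\label{lem1}
The quantities $N$ and $P$ have the following properties.
\begin{itemize}
\item[(a)] At level $(1,s_1)$ we have $N=1+\mu_1/\lambda$. For fixed $k$, both are
absolutely continuous in $y$, and
\begin{equation}\label{ode}
N'=\Lambda+(u_k-\Lambda)N,\qquad P'=P/\bar\tau .
\end{equation}
Customers who join at a quote in $(s_k,s_{k+1})$ are divided among the servers
$1,\dots,k$ in proportion to their rates.
\item[(b)] Let $k<m$. The values $N,P$ at level $(k,s_{k+1})$ and $N^+,P^+$ at
level $(k+1,s_{k+1})$ satisfy
\[
N^+=\Bigl(1+\frac{\hat\xi}{\lambda}\Bigr)N,\qquad
\frac{P^+-P}{P}=\frac{\hat\xi}{(\lambda+\hat\xi)(N-1)}
\]
for some $0<\hat\xi\le\xi$, where $\xi$ is the positive root of
$\xi^2+(\lambda-u_{k+1})\xi=\lambda\mu_{k+1}$.
\end{itemize}
\end{lemma}

Write $u=u_k$. The proof has four steps.\medskip

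Step 1. When $(k,y)$ closes, the excesses $x_j-y$ $(j\le k)$ are independent
exponentials with rates $\mu_j$, independent of the length of the open period.
When it reopens, the server with quote $y$ is $j$ with probability $\mu_j/u$, and
the other excesses are again independent exponentials with their own rates.
\begin{proof}
Put $d_j(t)=t+x_j(t)$. This quantity is nondecreasing, and for a busy server it
changes only when a customer joins. Take independent Poisson processes $\Pi_j$ of
rates $\mu_j$ on the line. We may generate the job sizes by moving $d_j$ to the
next point of $\Pi_j$ whenever a customer joins server $j$.

During an open period, a server $j\le k$ with $x_j>y$ receives nobody, and its
$d_j$ is the first point of $\Pi_j$ after $t+y$. The course of the period up to
time $t$ uses these processes only up to $t+y$. The strong Markov property gives
the first claim.

During a closed period, the servers $1,\dots,k$ are all busy, and
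$\min_{j\le k}d_j$ is a point of $\Pi=\Pi_1\cup\dots\cup\Pi_k$. Each customer who
joins one of them moves this minimum to the next point of $\Pi$. Whether a
customer does so depends only on the minimum, the customer's class and the servers
$j>k$. So the point at which the level reopens is found without looking at later
points of $\Pi$, or at which $\Pi_j$ each point belongs to. It therefore belongs
to $\Pi_j$ with probability $\mu_j/u$, and the later points form independent
Poisson processes. \qed
\end{proof}

In particular, all open periods after the first have a common law. Let $\tau$ have
this law.\medskip

Step 2. Part (a) holds.
\begin{proof}
Level $(1,s_1)$ stays open until the next customer joins, so
$\bar\tau=1/\lambda$ there. Let $f(y)$ be the rate at which $(k,y)$ opens. It is
also the rate at which it closes, and $P=f\bar\tau$.

Inside $(s_k,s_{k+1})$ the smallest quote falls at unit speed. It therefore has
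density $f$ there, and when it equals $y$ the state has the reopening law of
Step~1. Poisson arrivals see time averages, so this proves $P'=f$ and the claim
about how customers are divided.

Let $y<y'$. An arrival that closes $(k,y')$ either closes $(k,y)$ at the same
moment, or finds the smallest quote in $(y,y']$. By Step~1,
\[
f(y')=f(y)e^{-u(y'-y)}+\int_y^{y'}\Lambda(t)f(t)e^{-u(y'-t)}\,dt .
\]
Hence $f'=(\Lambda-u)f$. This gives $\bar\tau'=1+(u-\Lambda)\bar\tau$, which is
the equation for $N$. \qed
\end{proof}

Step 3. Let $y=s_{k+1}$, $q=\mu_{k+1}$ and $L=\E e^{-q\tau}$. The identities in (b)
hold with $\hat\xi=q+u(1-L)$.
\begin{proof}
Level $(k+1,y)$ is open exactly when $(k,y)$ is open or server $k+1$ is idle.
Suppose that $(k,y)$ is closed and server $k+1$ is idle. Then $(k+1,y)$ closes at
rate $\lambda$, and $(k,y)$ reopens at rate $u$. The mean time $A$ until $(k+1,y)$
closes satisfies $(\lambda+u)A=1+u(\bar\tau+A)$, so $A=N/\lambda$.

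An open period of $(k+1,y)$ begins in this situation with probability $q/(u+q)$.
Otherwise it begins with an open period of $(k,y)$, during which server $k+1$
becomes idle with probability $1-L$. Thus
\[
N^+=1+qA+u\bigl(\bar\tau+(1-L)A\bigr)=(1+\hat\xi/\lambda)N .
\]
Let $g=P/(N-1)$ and $g^+=P^+/(N^+-1)$. The two levels open at rates $ug$ and
$(u+q)g^+$. Counting the two ways in which $(k,y)$ opens gives
$ug=ug^++u(P^+-P)$. Hence $gN=g^+N^+$ and $P^+-P=g(1-N/N^+)$, which is the second
identity. \qed
\end{proof}

Step 4. We have $\hat\xi\le\xi$.
\begin{proof}
Put $\vartheta=\xi/(\lambda+\xi)$, so that
$\xi=\lambda\vartheta/(1-\vartheta)=q+u\vartheta$. During an open period,
$Z=\sum_{j\le k}\mu_j(x_j-y)$ has exponential jumps of mean $1$ at rate $\lambda$.
Between jumps it falls at speed $u-I$, where $I$ is the total rate of the idle
servers among $1,\dots,k$. So $e^{\vartheta Z-qt}$ has drift
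$\vartheta Ie^{\vartheta Z-qt}$.

Apply Dynkin's formula at $\min\{\tau,t\}$ and let $t\to\infty$. By the
construction in Step~1, the event $\tau>t$ contributes at most
$e^{-qt}(1-\vartheta)^{-k}$. Step~1 also gives the law of $Z$ at both ends of the
period. We obtain
\begin{equation}\label{dynkin}
\frac{L}{(1-\vartheta)^{k}}=\frac{1}{(1-\vartheta)^{k-1}}
+\vartheta\,\E\int_0^\tau Ie^{\vartheta Z-qt}\,dt .
\end{equation}
Thus $L\ge1-\vartheta$, and $\hat\xi\le q+u\vartheta=\xi$. This proves
Lemma~\ref{lem1}. \qed
\end{proof}

For a single server with rate $u$, toll $\theta$ and constant demand $\lambda$,
Lemma~\ref{lem1} gives $N=n(\lambda/u,\,u(y-\theta))$, where
\begin{equation}\label{n}
n(a,\nu)=1+\frac1a+\frac1a\int_0^{\nu-1}e^{(1-a)t}\,dt\qquad(a>0,\ \nu\ge1).
\end{equation}
This function decreases in $a$ and increases in $\nu$. It is concave in $\nu$ when
$a\ge1$. The next lemma compares adding a new server with adding its rate to the
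existing one.

\begin{lemma}\label{lem2}
Let $0<u<1$, $q=1-u$, $\rho>0$ and $\nu\ge1$. Let $\xi$ be the positive root of
$\xi^2+(\rho-1)\xi=\rho q$, and put
\[
N=n(\rho/u,\nu),\qquad r=\frac{u\xi}{q(\rho+\xi)(N-1)} .
\]
\begin{itemize}
\item[(a)] If $\rho\ge1$, then $(1+\xi/\rho)N\le n(\rho,\nu+\min\{r,1\})$. If also
$r>1$, then $q\nu<u$.
\item[(b)] If $\rho\ge1/2$ and $\nu=u/q$, then $(1+\xi/\rho)N\le n(\rho,\nu+1)$.
\end{itemize}
\end{lemma}

We first rewrite the inequalities. The equation for $\xi$ gives $q<\xi<1$ and
\begin{gather*}
\rho(\xi-q)=\xi(1-\xi),\qquad q(\rho+\xi)=\xi(\xi+\rho-u),\\
\rho(\xi^2-q)=(1-\rho)\xi(1-\xi).
\end{gather*}
Regard $N$ as a function of $t=\nu-1$. With $a=\rho/u$ and $\bar\tau=(N-1)/u$, we
have $N'=e^{(1-a)t}/a=1-(\rho-u)\bar\tau$. Put $z=1/r-1$. Then
\begin{gather}
z=\xi\bar\tau-N',\qquad z(0)=(\xi-u)/\rho,\notag\\
uz'=(\xi+\rho-u)N'=\xi-(\rho-u)z>0.\label{z}
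\end{gather}
Define
\[
G(t)=\rho e^{(\rho-1)t}\bigl[(\rho+\xi)N-\rho\,n(\rho,\nu)\bigr],\qquad
X(p)=\rho\int_0^pe^{(1-\rho)s}\,ds .
\]
By \eqref{n}, the inequality $(1+\xi/\rho)N\le n(\rho,\nu+p)$ is equivalent to
$G\le X(p)$. Since $N'+(\rho-1)N=\rho-\rho q\bar\tau$, we get
\begin{equation}\label{G}
G(0)=\xi(1+u-\xi),\qquad G'=-\rho^2\xi e^{(\rho-1)t}z .
\end{equation}

Step 1. Part (a) holds.
\begin{proof}
For $\rho\ge1$ the function $X$ is concave and $X(1)\ge1$. So $X(p)\ge p$ on
$[0,1]$, and it suffices to prove $G\le\min\{r,1\}$.

From \eqref{n},
$u\bar\tau/N'=e^{(a-1)t}+\int_0^te^{(a-1)s}ds\ge1+at$. Therefore
\[
-z\le N'\,(u-\xi-\xi at)/u .
\]
If $r>1$, then $z<0$, and so $u>\xi(1+at)\ge q\nu$. This is the second claim.

Since $\rho e^{(\rho-1)t}N'\le u$, we also get
$G'\le\rho\xi\max\{u-\xi-\xi at,0\}$. Integrating,
\[
G\le C:=\xi(1+u-\xi)+\tfrac12u(u-\xi)^2 .
\]
Where $z\ge0$, equation \eqref{z} gives $uz'\le\xi$, so $G+\rho^2uz^2/2$ is
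nonincreasing. It is at most $C$ at the first such $t$: either $z=0$ there, or
$t=0$ and it equals $C$. Hence
\begin{equation}\label{Gz}
G\le C-uz^2/2\qquad\text{whenever }z\ge0 .
\end{equation}

Replacing $u(u-\xi)^2$ by $(u-\xi)^2$ shows that $2C\le1+u^2-(1-\xi)^2$. Here
$\xi^2\le q$, that is, $u\le1-\xi^2$. So
\[
2C\le1+2\xi(1-\xi)^2+\xi^2(1-\xi)^2\le1+\tfrac8{27}+\tfrac1{16}<1.36 .
\]
Thus $G<1$, which settles the case $z\le0$. For $z>0$ we must show
$G\le1/(1+z)$. We use two tangents of this convex function.
\begin{itemize}
\item[1.] If $u\ge1/2$, then
\[
\frac1{1+z}+\frac{uz^2}2\ge0.84-0.36z+\frac{z^2}4\ge0.71>C,
\]
and \eqref{Gz} applies.
\item[2.] If $u<1/2$, use $1/(1+z)\ge(3-z)/4$ and $2C\le1+u^2$. By \eqref{Gz}, it
suffices to show $2u(u-z^2)\le1-z$. For $z\le1$, the left side is at most
$\max\{1/2-z^2,0\}\le1-z$. For $z>1$, equation \eqref{z} gives
$z<\xi/(\rho-u)\le1/\sqrt q$. Hence $z-1\le z^2-1\le uz^2\le2u(z^2-u)$. \qed
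\end{itemize}
\end{proof}

Step 2. Part (b) holds.
\begin{proof}
By (a) we may assume $1/2\le\rho<1$. Then $\xi^2\ge q$. Put $\gamma=1-\rho$. The
function $X(1)=(1-\gamma)(e^\gamma-1)/\gamma$ decreases in $\gamma$, as its power
series shows. So $X(1)\ge e^{1/2}-1>0.648$.

Let $\delta=u-q\in[0,1)$ and $Y=\nu-1=\delta/q$. We show $G(Y)\le0.648$. By
\eqref{z} and \eqref{G}, $G'(0)=\rho\xi(u-\xi)$ and
$G''=-\gamma G'-\rho q(\rho+\xi)e^{-\rho qt/u}$. With
$J(t)=\int_0^te^{-\gamma s}ds$, this gives
\[
G(Y)=G(0)+\rho\xi(u-\xi)J(Y)-\rho q(\rho+\xi)\int_0^Ye^{-\rho qt/u}J(Y-t)\,dt .
\]
Concavity gives $J(Y-t)\ge(1-t/Y)J(Y)$. By Jensen's inequality and $qY\le u$, the
integral is then at least $\frac12YJ(Y)e^{-\rho/3}$. For fixed $\xi<1$, the
function $(\rho+\xi)e^{-\rho/3}$ increases on $[1/2,1]$, so it is at least
$\frac56(\frac12+\xi)$. Using $u=(1+\delta)/2$, we find
\[
G(Y)\le G(0)-\rho J(Y)\beta,\qquad
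\beta=\xi^2-\Bigl(\frac12+\frac\delta{12}\Bigr)\xi+\frac{5\delta}{24}.
\]

We have $\beta\ge0$. For $\delta\ge5/12$ its discriminant is at most
$(7/12)^2-25/72<0$. For $\delta\le5/12$ we have
$\xi\ge\sqrt{7/24}>1/2+\delta/12$. Also
$\rho J(Y)\ge1-e^{-Y/2}\ge\delta$, because $Y/2=\delta/(1-\delta)$. So
\begin{align*}
G(Y)&\le\Bigl(\frac32+\delta+\frac{\delta^2}{12}\Bigr)\xi-(1+\delta)\xi^2
-\frac{5\delta^2}{24}\\
&\le\frac{(3/2+\delta+\delta^2/12)^2}{4(1+\delta)}-\frac{5\delta^2}{24}.
\end{align*}
The last expression is at most $0.648$ exactly when
\[
0.342-0.408\,\delta-\tfrac5{12}\delta^2+\tfrac23\delta^3-\tfrac1{144}\delta^4\ge0 .
\]
Use $\delta^4\le\delta^2$ and $\delta^3\ge\frac43\delta^2-\frac49\delta$. The left
side is then at least $0.342-0.71\delta+0.46\delta^2$, which has negative
discriminant. This proves Lemma~\ref{lem2}. \qed
\end{proof}

We can now prove Theorem~\ref{thm2} by induction over the levels.

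\begin{proof}[Theorem \ref{thm2}]
At a level $(k,y)$ with $y\le s_m$, let $\bar\theta=\sum_{j\le k}\mu_j\theta_j/u_k$.
Let $\hat\theta$ be the mean toll paid by the customers who join while the level is
open. In case (a), we claim that there is $\nu\ge1$ with
\begin{equation}\label{inv}
N=n(\lambda/u_k,\nu)\qquad\text{and}\qquad
y-\nu/u_k\ge\max\{\bar\theta,\hat\theta\}.
\end{equation}
\begin{itemize}
\item[(i)] At $(1,s_1)$, take $\nu=1$.
\item[(ii)] When $y$ increases with $k$ fixed, let $\nu$ increase at speed $u_k$.
The equality is preserved by \eqref{ode}. The numbers $y-\nu/u_k$ and $\bar\theta$
do not change. By Lemma~\ref{lem1}(a), the new $\hat\theta$ is an average of the
old one and $\bar\theta$.
\item[(iii)] Now pass from $(k,y)$ to $(k+1,y)$ at $y=s_{k+1}$. Rescale time and
money so that $u_{k+1}=1$ and the quotes keep their form. Write $u=u_k$,
$q=\mu_{k+1}$ and $\rho=\lambda\ge1$. Let $\hat r$ be $r$ with $\xi$ replaced by
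$\hat\xi$, and let $\alpha=\hat\xi/\xi$. Then $\alpha r\le\hat r\le r$.

Put $\nu^*=\nu+\min\{\hat r,1\}$. By Lemma~\ref{lem2}(a), the bound
$N\le n(\rho,\nu)$ and concavity,
\[
N^+=(1-\alpha)N+\alpha(1+\xi/\rho)N\le n(\rho,\nu+\alpha\min\{r,1\})
\le n(\rho,\nu^*).
\]
An open period lasts at least until the next customer joins, so
$N^+\ge1+1/\rho=n(\rho,1)$. Hence $N^+=n(\rho,\nu^+)$ for some
$\nu^+\in[1,\nu^*]$.

It remains to compare the tolls. The new server has $y-\theta_{k+1}=1/q$. By
Lemma~\ref{lem1}(b), the customers counted before and those now added are in the
ratio $u:q\hat r$. The induction hypothesis gives
\[
y-\bar\theta^+\ge\nu+1,\qquad y-\hat\theta^+\ge\frac{\nu+\hat r}{u+q\hat r}.
\]
If $\hat r\le1$, the fraction is at least $\nu+\hat r$. If $\hat r>1$, then
$q\nu<u$ by Lemma~\ref{lem2}(a). The fraction then increases with $\hat r$, so it
is at least $\nu+1$. Both quantities are therefore at least $\nu^*\ge\nu^+$, and
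\eqref{inv} holds at the new level.
\end{itemize}

In case (b), with common toll $\theta$, we claim instead that
$N\le n(\lambda/u_k,u_k(y-\theta))$. This holds at $(1,s_1)$ and is preserved by
\eqref{ode}. At a new floor, in the units of (iii), we have $\rho\ge1/2$ and
$y-\theta=1/q$. Also $q\le u$, since the rates are now in decreasing order.
Lemma~\ref{lem1}(b) and Lemma~\ref{lem2}(b) give $N^+\le n(\rho,1/q)$, as required.

In both cases we have found a toll $\theta\le s_m-1/u_m$ such that, at level
$(m,s_m)$,
\[
\theta\ge\max\{\bar\theta,\hat\theta\},\qquad
N\le n\bigl(\lambda/u_m,\,u_m(s_m-\theta)\bigr).
\]
Customers who join at a quote above $s_m$ pay $\bar\theta$ on average. So the
strategy earns at most $\theta$ times its throughput.

Consider a single server of rate $\mu$ with toll $\theta$, and mark its quantities
with a star. At first, offer it only the classes with $v_i\ge s_m$. By \eqref{n},
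the mean open period of a single server increases with its rate. So
$\bar\tau^*\ge\bar\tau$ at $y=s_m$. The equation
$\bar\tau'=1+(u_m-\Lambda)\bar\tau$ and its analogue with $\mu$ preserve this for
$y\ge s_m$. By \eqref{ode},
\begin{equation}\label{P}
P(y)=\exp\Bigl(-\int_y^\infty\frac{dt}{\bar\tau(t)}\Bigr),
\end{equation}
and likewise for $P^*$. Hence $\sum_i\lambda_iP(v_i)\le\sum_i\lambda_iP^*(v_i)$,
and these sums over the offered classes are the two throughputs.

Finally, restore the other classes. This increases $\Lambda$ and so decreases
$\bar\tau^*$. By \eqref{P} it decreases the idle probability $P^*(\theta+1/\mu)$,
so the throughput does not fall. The single server earns at least as much as the
splitting strategy, and so does OPTn. \qed
\end{proof}

Part (b) applies to a shop whose counters are alike, charge the same price and
display their waiting times. If the customers who would use an empty counter bring
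at least half a full load, merging the counters cannot lower the revenue in our
model, whatever the mix of rewards and waiting costs.

\section{Splitting strategy for M/M/1 queue(s) under low load}\label{sec:low}
This section shows how to gain from splitting. There is a single class, and we
choose units with $\mu=c=1$. No strategy earns more than $\lambda R$.

\begin{definition}[loss]
The loss of a strategy is $\lambda R$ minus its revenue rate.
\end{definition}

For $0<\lambda<1$, with $\ln^+=\max\{\ln,0\}$, put
\[
\kappa=1-\lambda+\int_0^1\ln^+\frac{t}{e\lambda}\,dt=
\begin{cases}
1-\lambda,&\lambda\ge1/e,\\
\ln(1/\lambda)-1+(e-1)\lambda,&\lambda<1/e .
\end{cases}
\]
Note that $\kappa>1-\lambda$ exactly when $\lambda<1/e$.

\begin{theorem}\label{thm3}
Suppose there is a single class and $\mu=c=1$. Fix $0<\lambda<1$ and let
$R\to\infty$.
\begin{itemize}
\item[(a)] The loss of OPTn is $\frac{\lambda}{1-\lambda}\ln R+O(1)$.
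\item[(b)] A splitting strategy with $O(\ln R)$ servers has loss $O(1)$.
\item[(c)] The infimum of the loss over equal-toll strategies is
$(1+o(1))\frac{\lambda}{\kappa}\ln R$. For $\lambda<1/e$, this order and constant
are attained by giving rate $e\lambda$ to one server and dividing the rest among
the slowest servers that a customer will accept.
\end{itemize}
\end{theorem}

Both constructions have a \emph{main server} of rate $u\in(\lambda,1)$ and toll
$R-(b+1)/u$, where $b>0$. A customer accepts it when its remaining work is at most
$b$. Every other server is a \emph{reserve}, with toll $R$ minus its mean service
time. A reserve offers utility $0$ when idle and negative utility when busy. So a
customer who rejects the main server takes the first idle reserve, or balks if
there is none.

For a renewal stream whose gaps have Laplace transform $\varphi$, write
$H=\varphi/(1-\varphi)$. Its rate is $\lim_{q\to0}qH(q)$. We use two classical
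formulas~\cite{palm,takacs} for such a stream offered to exponential servers without
waiting room. The overflow from one server of rate $\omega$ is a renewal stream, and
its function $H$ is
\begin{equation}\label{palm}
q\mapsto\varphi(q+\omega)\,\bigl(1+H(q)\bigr).
\end{equation}
The fraction that overflows from $k$ servers of rate $\omega$ is
\begin{equation}\label{takacs}
\Bigl[\,\sum_{i=0}^k\binom ki\prod_{l=1}^i\frac1{H(l\omega)}\Bigr]^{-1}.
\end{equation}

\begin{lemma}\label{lem3}
Let $\varepsilon=e^{-(1-\lambda/u)b}$ and $h=\lambda/(u-\lambda)$. For $q>0$, let
$\xi(q)$ be the positive root of $\xi^2+(\lambda-u-q)\xi=\lambda q$. The customers
who reject the main server form a renewal stream, and its function $H_0$ satisfies
\[
H_0(q)\le\frac{\lambda}{\xi(q)}\Bigl(1+\frac\varepsilon q\Bigr)
\le h+\frac{h\varepsilon}{q}.
\]
\end{lemma}
\begin{proof}
Consider the main server alone, at level $(1,R)$. Its closed periods are
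exponential with rate $u$, and rejections occur at rate $\lambda$ during them. So
the stream is a renewal stream. With $L=\E e^{-q\tau}$, we have
$(\lambda+u+q)\varphi=\lambda+uL\varphi$, and hence $H_0=\lambda/(q+u(1-L))$.

The derivation of \eqref{dynkin} is valid for every $q>0$. Here $k=1$, and $Z=-b$
when the server is idle. The relation
$\lambda\vartheta/(1-\vartheta)=q+u\vartheta$ gives $\vartheta\ge1-\lambda/u$.
Therefore $L\le1-\vartheta+\varepsilon(1-L)/q$, that is,
$1-L\ge\vartheta/(1+\varepsilon/q)$. The lemma follows from
$\xi(q)=q+u\vartheta\ge u-\lambda$. \qed
\end{proof}

\begin{proof}[Theorem \ref{thm3}]
Suppose the common toll is $R-v$ and at least one server is used. Customers balk
exactly when level $(m,R)$ is closed. Its closed periods have mean $1/u_m$, so the
balking probability is $1/N$. The loss is
\begin{equation}\label{loss}
\lambda\bigl(v+(R-v)/N\bigr).
\end{equation}

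(a) For a single server, $N=n(\lambda,v)$ is at least $v$ and lies between two
positive multiples of $e^{(1-\lambda)v}$. Minimizing \eqref{loss} gives the claim.

\medskip
(b) Let $u=(1+\lambda)/2$ and $\ell=(h+1)/(h+2)$. Give the $j$th reserve the rate
\[
\omega_j=(1-u)(1-\sqrt\ell)\,\ell^{(j-1)/2}.
\]
These rates sum to at most $1-u$. The numbers
$a_j=h\varepsilon\ell^{j-1}/\omega_j$ decrease geometrically. We can therefore fix
$b$, independently of $R$, so that $\sum_ja_j\le1$. Put $h_j=h+a_1+\dots+a_j$.

Let $\varphi_j$ and $H_j$ describe the overflow from the $j$th reserve. We claim
\[
H_j(q)\le h_j+h\varepsilon\ell^j/q\qquad(q>0).
\]
The case $j=0$ is Lemma~\ref{lem3}. If the claim holds for $j-1$, then
$H_{j-1}(\omega_j)\le h_j$. Hence
$\varphi_{j-1}(q+\omega_j)\le h_j/(1+h_j)\le\ell$, and \eqref{palm} gives the claim
for $j$.

So customers pass the first $j$ reserves at rate at most $h\varepsilon\ell^j$. Use
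$k$ reserves, where $k$ is the least integer with $\ell^k\le1/R$. Then
$k=O(\ln R)$ and $1/\omega_k=O(\sqrt R)$, so all tolls are positive for large $R$.
A customer adds $(b+1)/u$ to the loss at the main server, $1/\omega_j$ at reserve
$j$, and $R$ by balking. The loss is therefore at most
\[
\frac{\lambda(b+1)}u+\sum_{j\le k}a_j+Rh\varepsilon\ell^k
\le\frac{\lambda(b+1)}u+1+h\varepsilon .
\]

(c) We first show that every equal-toll strategy has
\begin{equation}\label{upper}
\ln N\le\kappa v+O(\sqrt v)
\end{equation}
at level $(m,R)$, with a constant depending only on $\lambda$. Every used server has
$\mu_j\ge1/v$. Hence $m\le v$ and $u_j\le1-(m-j)/v$. Let $\xi_j$ be the positive
root of $\xi^2+(\lambda-u_j)\xi=\lambda\mu_j$, so that $\xi_1=\mu_1$. Put $u_0=0$
and $\Delta_j=(u_j-\lambda)^+-(u_{j-1}-\lambda)^+$. By Lemma~\ref{lem1} and
Gronwall's inequality,
\[
\ln N\le\ln(1+\lambda v)+\sum_j\Delta_j\Bigl(v-\frac1{\mu_j}\Bigr)
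+\sum_j\ln\Bigl(1+\frac{\xi_j}\lambda\Bigr).
\]
We have $\Delta_j=\mu_j$ for all but at most one $j$ with $u_j>\lambda$. So the
first sum is at most $(1-\lambda)v+1-\#\{j:u_j>\lambda\}$. Since
$\xi_j\le(u_j-\lambda)^++\sqrt{\lambda\mu_j}$ and $\sum_j\sqrt{\mu_j}\le\sqrt v$,
the second sum is at most $\sum_j\ln^+(u_j/\lambda)+\sqrt{v/\lambda}$. Together,
\[
\ln N\le(1-\lambda)v+\sum_{0\le i<v}\ln^+\frac{1-i/v}{e\lambda}+O(\sqrt v).
\]
Comparing the sum with an integral gives \eqref{upper}.

Now fix $\zeta\in(0,1)$. If $v\le(1-\zeta)\ln R/\kappa$, then $(R-v)/N\ge R^{\zeta/2}$
for large $R$. By \eqref{loss}, every equal-toll strategy thus has loss at least
$(1-o(1))\lambda\ln R/\kappa$. For $\lambda\ge1/e$, OPTn attains this by (a).

Let $\lambda<1/e$. Take $u=e\lambda$, and choose $v$ so that $k=(1-u)v$ is an
integer. Use the main server with $b=uv-1$, and $k$ reserves of rate $1/v$. All
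tolls equal $R-v$. Customers reject the main server at rate at most
$h\varepsilon=O(e^{-(u-\lambda)v})$.

Keep only the term $i=\lfloor pv\rfloor$ in \eqref{takacs}, where $0<p<1-u$. By
Lemma~\ref{lem3} and Stirling's formula, the fraction of these customers who balk
is at most $\exp(-v\Psi(1-u,p)+o(v))$, where
\[
\Psi(\eta,p)=\eta\ln\eta-p\ln p-(\eta-p)\ln(\eta-p)
+\int_0^p\ln\frac{\xi(t)}\lambda\,dt .
\]
The factors $1+\varepsilon v/l$ are absorbed in $o(v)$, since $\varepsilon$ is
exponentially small.

Keeping $u$ fixed, put $p(\eta)=\eta(u+\eta-\lambda)/(u+\eta)$. Then
$\xi(p(\eta))=u+\eta-\lambda$. Along this curve $\partial\Psi/\partial p=0$ and
$\partial\Psi/\partial\eta=\ln((u+\eta)/\lambda)$, and $\Psi\to0$ as $\eta\to0$. So
$\Psi(1-u,p(1-u))=\int_u^1\ln(t/\lambda)\,dt$. Since
\[
u-\lambda+\int_u^1\ln\frac t\lambda\,dt=\kappa,
\]
customers balk at rate at most $e^{-\kappa v+o(v)}$. Taking
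$v=(1+\zeta)\ln R/\kappa+O(1)$ gives a loss of at most $\lambda v+o(1)$. As
$\zeta$ is arbitrary, this proves (c). \qed
\end{proof}

\begin{proof}[Theorem \ref{thm1}]
With a single class, every strategy that serves anybody is non-screening with
demand $\lambda$. So the case $\lambda\ge\mu$ is Theorem~\ref{thm2}(a). The case
$\lambda<\mu$ follows from Theorem~\ref{thm3}(a) and (b) after rescaling. \qed
\end{proof}

A single server must lower its toll for everybody in order to keep customers
during rare bursts of work. Reserves give a discount only during those bursts,
although no toll ever changes. When $\lambda\ge\mu$ congestion is no longer rare,
and Theorem~\ref{thm2} shows that the advantage disappears.

\section{Conclusion and Future work}
For identical customers with Poisson arrivals, exponential sizes and visible
waiting times, splitting gains for some reward if and only if the load is below
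$1$. With equal tolls it never gains at loads of at least $1/2$, and it gains for
large rewards at every load below $1/e$.

We have not found the exact equal-toll boundary between $1/e$ and $1/2$.
Theorem~\ref{thm3} shows only that any gain there is $o(\ln R)$. With several
classes, Theorem~\ref{thm2} leaves out strategies that screen customers, for
instance by a server that is too slow for some of the classes. Our proofs also do
not cover customers who see only the number of jobs in each queue, because the
memoryless property in Step~1 of Lemma~\ref{lem1} is then lost.

\end{document}
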